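# A Sign Law for the Asymptotic Size of Piecewise Affine Models of Nonsmooth Difference of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bundle methods for difference of convex (DC) programming model the objective by a difference of two convex piecewise affine functions. We determine how many affine pieces each of them needs for uniform accuracy $\varepsilon$ on a convex body, in fixed dimension $n$ and as $\varepsilon\to0$. For every DC function on $\mathbb R^n$, with no smoothness assumption, the coefficients of $\varepsilon^{-n/2}$ are found exactly and are attained by one model. The first is an integral over the points where the local linearization errors are positive, and the second over the points where they are negative. Kinks and points with errors of both signs contribute nothing. For any decomposition with strongly convex components, the ordinary cutting-plane model with suitably chosen points attains the total coefficient up to a factor depending only on $n$. If the components are piecewise $C^2$, a common perturbation with arbitrarily small continuous gradient minimizes the leading cut counts of both and preserves the critical points. This fails for general DC functions when $n\ge2$: the model size can grow arbitrarily slowly while each component of every decomposition needs order $\varepsilon^{-n/2}$ cuts.

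**Keywords:** DC optimization; nonsmooth optimization; cutting plane; bundle method; DC decomposition; linearization error

## 1. Introduction

Many optimization methods replace the objective by a model that is easier to minimize, and the size of the model governs the cost of an iteration. In this work, we study the models used for the nonsmooth DC programming problem

$$\min_x f(x),\qquad f=f_1-f_2, \tag{1}$$

where the DC components $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex. Bundle methods for Problem (1) [1–4] use a model

$$h=h_1-h_2,\qquad h_i=\text{a maximum of } m_i \text{ affine functions}. \tag{2}$$

Its global minimization splits into $m_2$ convex problems with $m_1$ linear constraints each.

Gaudioso, Taheri, Bagirov and Karmitsa [1] reduce both numbers by letting a past point supply a cut to only one component. The component is chosen by the sign of the linearization error, a criterion used earlier for nonconvex bundles in [5]. This raises three questions. How many pieces does each component need? Does the sign of the linearization error decide where they are needed? How much does the answer depend on the decomposition?

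The related results fall into three groups:

- The first group concerns convex approximation. The arguments of Dudley [6] and of Bronshteyn and Ivanov [7] show that $O(\varepsilon^{-n/2})$ cuts approximate a Lipschitz convex function within $\varepsilon$ on a bounded set. For smooth convex bodies and the Hausdorff distance, exact asymptotic formulas are due to Schneider [8] and Gruber [9] under positive curvature, and to Böröczky [10] for $C^2$ boundaries. Our reduction to coverings by ellipsoids comes from these works.
- The second group concerns nonconvex models. The bound $O(\varepsilon^{-n/2})$ for (2) follows by approximating the components separately; see [11]. Davydov and Rabarison [12] obtain faster rates for smooth functions with sums of discontinuous piecewise linear functions, on partitions aligned with the eigenvectors of the Hessian. We use the same idea at saddle points.
- The third group concerns the choice of the decomposition. Undominated decompositions of quadratics and polynomials are studied in [13,14]. Pirani [15] bounds the number of cuts of the first component through an effective curvature dimension, and identifies it with a covering number when that component is quadratic.

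To the best of our knowledge, no exact formula for the size of (2) has been given for nonsmooth DC functions. Let $D$ be a convex body, let $\nabla^2f$ be the Alexandrov Hessian, which exists almost everywhere, and put

$$V_+=\int_{D\cap\{\nabla^2f\succ0\}}\sqrt{\det\nabla^2f},\qquad V_-=\int_{D\cap\{\nabla^2f\prec0\}}\sqrt{|\det\nabla^2f|}.$$

The two domains consist of the points at which all nearby linearizations have, to second order, positive errors and negative errors, respectively. With $\gamma_n$ the covering constant defined in Section 2, we prove the following:

- For every DC function, the smallest models with $|f-h|\le\varepsilon$ on $D$ have
$$m_1=(\gamma_nV_++o(1))(4\varepsilon)^{-n/2},\qquad m_2=(\gamma_nV_-+o(1))(4\varepsilon)^{-n/2}.$$
Each lower bound holds however large the other component of the model is (Theorem 1).
- For every decomposition with strongly convex components, the ordinary cutting-plane model reaches accuracy $\varepsilon$ with $((n/8)^{n/2}(V_++V_-)+o(1))\varepsilon^{-n/2}$ suitably chosen points. This coefficient does not involve the decomposition (Theorem 2).
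- Suppose that each component must be approximated separately. If the components are piecewise $C^2$, then one decomposition, independent of $\varepsilon$ and with the original critical points, minimizes both leading coefficients (Theorem 3). At almost every point, splitting a full local bundle by sign then loses nothing to second order, provided that the assignment of [1] is reversed (Proposition 2).
- For $n\ge2$, there are DC functions whose models grow arbitrarily slowly, although each component of every decomposition needs order $\varepsilon^{-n/2}$ cuts (Theorem 4).

The results concern the size of models in fixed dimension. We do not bound the number of oracle calls needed to find them, and we assert no rate for the $o(1)$ terms.

Section 2 collects notations and preliminaries. Section 3 determines the smallest model. Section 4 treats the cutting-plane model of a given decomposition. Section 5 constructs the optimal decomposition and examines the sign rule. Section 6 gives the counterexample, and Section 7 concludes.

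## 2. Notations and Background

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $B(x;r)$ for an open ball, $|E|$ for Lebesgue measure, and $\#X$ for cardinality. For a matrix $H\succeq0$, we set $\|d\|_H^2=\langle Hd,d\rangle$ and denote the associated distance by $\operatorname{dist}_H$. The set $D\subset\mathbb R^n$ is compact and convex with nonempty interior.

A *cut* of a convex function $g:\mathbb R^n\to\mathbb R$ at $y$ is a function $g(y)+\langle\xi,\cdot-y\rangle$ with any $\xi\in\partial g(y)$. Its linearization error at $x$ is

$$\alpha_g(x,y)=g(x)-g(y)-\langle\xi,x-y\rangle.$$

We denote by $N(g,\varepsilon)$ the least number of cuts whose maximum is at least $g-\varepsilon$ on $D$.

A function (2) is an *$\varepsilon$-model* of $f$ if $|f-h|\le\varepsilon$ on $D$. A *cell* of $h_i$ is a nonempty set consisting of all points of $D$ at which a given affine piece attains the maximum. Cells are compact and convex.

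We use the following standard facts [16–18]. A convex function $g$ is *twice differentiable* at almost every $z$, in the sense that there is a symmetric matrix $\nabla^2g(z)\succeq0$ with

$$\sup_{\xi\in\partial g(y)}\|\xi-\nabla g(z)-\nabla^2g(z)(y-z)\|=o(\|y-z\|). \tag{3}$$

The distributional Hessian of $g$ is $\nabla^2g\,dx$ plus a singular positive semidefinite measure. Moreover, $\int_E\det\nabla^2g\le|\partial g(E)|$ for Borel sets $E$. Integrating (3) along segments gives

$$\alpha_g(x,y)=\tfrac12\|x-y\|^2_{\nabla^2g(z)}+o(r^2)\quad\text{uniformly for }x,y\in B(z;r). \tag{4}$$

For a symmetric matrix $H$, put $v(H)=\sqrt{\det H}$ if $H\succ0$, and $v(H)=0$ otherwise. This function is continuous and monotone. With $\nabla^2f=\nabla^2f_1-\nabla^2f_2$, define

$$V_\pm(f,E)=\int_Ev(\pm\nabla^2f),\qquad V_\pm(f)=V_\pm(f,D).$$

These numbers do not depend on the decomposition. They are finite for bounded $E$, because

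$$V_+(f,E)\le V_+(f_1,E),\qquad V_-(f,E)\le V_+(f_2,E). \tag{5}$$

Let $\gamma_n$ be the infimum, over nondegenerate parallelepipeds $P$, of the number of closed unit balls needed to cover $P$ divided by $|P|$. This is the optimal density of a covering by balls divided by the volume of the unit ball. For example, $\gamma_1=1/2$ and $\gamma_2=2/(3\sqrt3)$.

**Lemma 1.** *Let $0\preceq H\preceq\Lambda I$, and let $\nu$ be the least number of sets $\{x:\|x-y\|_H\le r\}$ that cover a cube $Q$ of side $\rho$. Then*

$$\gamma_nv(H)(\rho/r)^n\le\nu\le(\gamma_nv(H)+o(1))(\rho/r)^n$$

*as $\rho/r\to\infty$, uniformly in $H$ for fixed $\Lambda$. The centers $y$ can be taken in $Q$.*

**Proof.** The problem is to cover $C=H^{1/2}Q/r$ by unit balls, and the centers may be projected onto $C$. Since $|C|=v(H)(\rho/r)^n$, the lower bound follows from the definition of $\gamma_n$.

Given $\delta>0$, tile the space by translates of a parallelepiped $P$ that can be covered by at most $(\gamma_n+\delta)|P|$ balls. The tiles meeting $C$ lie within a fixed distance of it. By Steiner's formula, their total volume is at most $|C|+O((\rho/r)^{n-1})$. This gives the upper bound. □

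**Lemma 2.** *Let $E$ be bounded and measurable. There is a compact set $K\subset E$, with $|E\setminus K|$ as small as desired, on which $\nabla^2f_1$ and $\nabla^2f_2$ exist and are continuous, and which has the following property. For some $\rho=\rho(\varepsilon)$ with $\rho\to0$ and $\rho/\sqrt\varepsilon\to\infty$,*

$$\alpha_{f_i}(x,y)=\tfrac12\|x-y\|^2_{\nabla^2f_i(z)}+o(\varepsilon),\qquad i=1,2, \tag{6}$$

*uniformly for $z\in K$ and $x,y\in B(z;4\sqrt n\rho)$.*

**Proof.** By the theorems of Lusin and Egorov, we can choose $K$ so that the Hessians are continuous on $K$ and (3) is uniform on $K$. The remainder in (4) is then at most $r^2\omega(r)$, where $\omega(r)\to0$ as $r\to0$. Take $\rho=M\sqrt\varepsilon$, with $M=M(\varepsilon)\to\infty$ so slowly that $\rho\to0$ and $M^2\omega(4\sqrt n\rho)\to0$. □

Given $K$ and $\rho$, consider a grid of closed cubes of side $\rho$. A cube $Q$ is *good* if $\operatorname{dist}(Q,K)\le\rho$, and *bad* otherwise. For each good cube, fix $z_Q\in K$ with $\operatorname{dist}(z_Q,Q)\le\rho$. The good cubes cover $K$ and lie in a shrinking neighborhood of it. Hence, for every continuous function $u$ on $K$,

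$$\sum_{Q\text{ good}}\rho^nu(z_Q)\to\int_Ku. \tag{7}$$

## 3. The Smallest Model Function

We begin with the lower bound, in a form that also locates the pieces.

**Lemma 3.** *Let $G\subset D$ be open in $\mathbb R^n$. In any family of $\varepsilon$-models of $f$, the number of cells of $h_1$ contained in $G$ is at least*

$$(\gamma_nV_+(f,G)-o(1))(4\varepsilon)^{-n/2}.$$

*The same holds for $h_2$ with $V_-$ in place of $V_+$.*

**Proof.** On a cell $C$ of $h_1$, the model is concave. Therefore every convex combination $\bar x=\sum\lambda_kx_k$ of points of $C$ satisfies

$$\sum_k\lambda_kf(x_k)-f(\bar x)\le2\varepsilon. \tag{8}$$

Apply Lemma 2 to $G\cap\{\nabla^2f\succ0\}$. By compactness, $\nabla^2f\succeq\mu I$ on $K$ for some $\mu>0$. Let $Q$ be good and $H=\nabla^2f(z_Q)$. By (6) with $y=z_Q$, near $Q$ the function $f$ equals an affine function plus $\frac12\|x-z_Q\|_H^2+o(\varepsilon)$.

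Suppose that $x\in C\cap Q$, and put $R=5/\sqrt\mu$. If $C\not\subset B(x;R\sqrt\varepsilon)$, then by convexity $C$ contains a point at distance exactly $R\sqrt\varepsilon$ from $x$. For the midpoint of these two points, (8) gives $25\varepsilon/8\le2\varepsilon+o(\varepsilon)$, which is false for small $\varepsilon$. Thus $C\subset B(x;R\sqrt\varepsilon)$, and (8) becomes

$$\sum_k\lambda_k\|x_k-\bar x\|_H^2\le4\varepsilon+o(\varepsilon).$$

The center of the smallest $H$-ball containing $C$ is a convex combination of points of $C$ on its boundary. Hence the squared radius of this ball is at most $4\varepsilon+o(\varepsilon)$.

Let $Q'$ be the cube concentric with $Q$ of side $\rho-4R\sqrt\varepsilon=(1-o(1))\rho$. By Lemma 1, at least $(1-o(1))\gamma_nv(H)\rho^n(4\varepsilon)^{-n/2}$ cells meet $Q'$. They lie in the interior of $Q$, and $Q\subset G$ for small $\varepsilon$. Sum over $Q$, use (7), and let $K$ exhaust $G\cap\{\nabla^2f\succ0\}$. The statement for $h_2$ follows by considering $-f$. □

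The upper bound must control the cuts spent near nonsmooth points. For this purpose we parametrize the graph of the subdifferential, as in the functional form of the arguments in [6,7].

**Lemma 4.** *Let $g:\mathbb R^n\to\mathbb R$ be convex, let $G$ be bounded and open, and let $E_\varepsilon\subset G$ satisfy $\operatorname{dist}(E_\varepsilon,\mathbb R^n\setminus G)/\sqrt\varepsilon\to\infty$. Then $g$ is approximated within $\varepsilon$ on $E_\varepsilon$ by the maximum of at most*

$$(\gamma_nV_+(g,G)+o(1))(2\varepsilon)^{-n/2}$$

*cuts.*

**Proof.** Let $e(z)=\min_x\{g(x)+\frac12\|x-z\|^2\}$, and let $Pz=z-\nabla e(z)$ be the minimizer. Both $P$ and $\nabla e$ are nonexpansive, and $P^{-1}(x)=x+\partial g(x)$. In particular, $P$ is onto and $Z=P^{-1}(G)$ is bounded and open.

Each $z$ defines a cut at $Pz$ with slope $\nabla e(z)$. Since $g(Pz)=e(z)-\frac12\|\nabla e(z)\|^2$, the error of this cut at $Pz'$ is

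$$a(z',z)=e(z')-e(z)-\langle\nabla e(z),z'-z\rangle-\tfrac12\|\nabla e(z')-\nabla e(z)\|^2\le\tfrac12\|z'-z\|^2. \tag{9}$$

Fix $M\ge1$ and tile the $z$-space by cubes of side $M\sqrt\varepsilon$. Let $\nu(Q)$ be the least size of a set $X\subset Q$ with $\min_{z\in X}a(z',z)\le\varepsilon$ for all $z'\in Q$. By (9), $\nu(Q)$ is bounded in terms of $M$ and $n$. For small $\varepsilon$, every cube meeting $P^{-1}(E_\varepsilon)$ lies in $Z$. If $Q_\varepsilon(z)$ denotes the cube containing $z$, the required number $N_\varepsilon$ of cuts therefore satisfies

$$\varepsilon^{n/2}N_\varepsilon\le M^{-n}\int_Z\nu(Q_\varepsilon(z))\,dz.$$

At almost every $z$, the map $\nabla e$ has a symmetric derivative $T$ with $0\preceq T\preceq I$. For such $z$, (9) gives

$$a(z',z'')=\tfrac12\|z'-z''\|^2_{T-T^2}+o(\varepsilon),\qquad z',z''\in Q_\varepsilon(z).$$

Lemma 1 with $r^2=(2-1/M)\varepsilon$ yields

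$$\limsup_{\varepsilon\to0}M^{-n}\nu(Q_\varepsilon(z))\le2^{-n/2}\gamma_n\sqrt{\det(T-T^2)}+\eta_M,$$

where $\eta_M$ is independent of $z$ and tends to zero as $M\to\infty$. By the reverse Fatou lemma,

$$\limsup_{\varepsilon\to0}(2\varepsilon)^{n/2}N_\varepsilon\le\gamma_n\int_Z\sqrt{\det(T-T^2)}\,dz.$$

Put $u(z)=(\det T/\det(I-T))^{1/2}$ where $T$ exists and $I-T$ is invertible, and $u(z)=0$ elsewhere. The derivative of $P$ is $I-T$. By the area formula, the last integral equals

$$\int_Zu(z)\det(I-T)\,dz=\int_G\sum_{z\in P^{-1}(x)}u(z)\,dx.$$

If $g$ is twice differentiable at $x$, then $P^{-1}(x)$ is a single point $z$. If $T$ exists there, (3) gives $T=\nabla^2g(x)(I-T)$. In every case, $u(z)\le\sqrt{\det\nabla^2g(x)}$, which proves the lemma. □

**Proposition 1.** *For every convex $g:\mathbb R^n\to\mathbb R$,*

$$\lim_{\varepsilon\to0}(2\varepsilon)^{n/2}N(g,\varepsilon)=\gamma_nV_+(g).$$

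**Proof.** For the upper bound, use Lemma 4 with $E_\varepsilon=D$ and let $G$ decrease to $D$. For the lower bound, add $\varepsilon/2$ to the maximum of the cuts. This gives an $(\varepsilon/2)$-model of $g$, to which Lemma 3 applies. □

Local models can be joined without additional pieces. The device of adding the same tangent planes of a large quadratic to both components is also used for interpolation in [11].

**Lemma 5.** *Let finitely many cubes $Q$ of a grid cover $D$. Suppose that $|f-(u_{1,Q}-u_{2,Q})|<\varepsilon$ on $Q$, where $u_{i,Q}$ is a maximum of $m_{i,Q}$ affine functions. Then $f$ has an $\varepsilon$-model with $m_i\le\sum_Qm_{i,Q}$, $i=1,2$.*

**Proof.** Let $c_Q$ be the center of $Q$, and define

$$\lambda_Q(x)=2\langle c_Q,x\rangle-\|c_Q\|^2,\qquad h_i=\max_Q\{W\lambda_Q+u_{i,Q}\}.$$

For $x\in D$, the value $\lambda_Q(x)$ is largest exactly when $x\in Q$. The assumed inequality holds on an open neighborhood $O_Q$ of $Q$. By compactness of $D\setminus O_Q$, for large $W$ the cube $Q$ can attain either maximum at $x\in D$ only if $x\in O_Q$. If $Q_i$ attains the maximum in $h_i(x)$, then

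$$(u_{1,Q_2}-u_{2,Q_2})(x)\le h(x)\le(u_{1,Q_1}-u_{2,Q_1})(x).$$

Both bounds are within $\varepsilon$ of $f(x)$. □

We can now prove the sign law.

**Theorem 1.** *Let $f$ be a difference of two finite convex functions on $\mathbb R^n$. Every family of $\varepsilon$-models of $f$ satisfies*

$$\liminf_{\varepsilon\to0}(4\varepsilon)^{n/2}m_1\ge\gamma_nV_+(f),\qquad\liminf_{\varepsilon\to0}(4\varepsilon)^{n/2}m_2\ge\gamma_nV_-(f).$$

*There is a family for which both limits exist and both inequalities are equalities.*

*In any such family, and for every open $G\subset D$ whose boundary has measure zero, the numbers of cells of $h_1$ and $h_2$ meeting $G$ are $(\gamma_nV_\pm(f,G)+o(1))(4\varepsilon)^{-n/2}$, respectively.*

**Proof.** The inequalities are Lemma 3 with $G=\operatorname{int}D$. The last statement follows by applying Lemma 3 to $G$ and to $\operatorname{int}D\setminus\overline G$ and comparing with the total. It remains to construct the models.

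Adding $\frac12\|x\|^2$ to both components, we may assume that they are strongly convex with modulus one. Fix $\delta>0$. Choose a bounded open set $\Omega\supset D$ and a set $K\subset D$ as in Lemma 2 such that

$$V_+(f_i,\Omega\setminus K)\le\delta,\qquad i=1,2. \tag{10}$$

We build a local model on each grid cube meeting $D$.

*Bad cubes.* For small $\varepsilon$, their union is at distance at least $\rho$ from the complement of $\Omega\setminus K$. By Lemma 4, each $f_i$ is approximated there within $\varepsilon$ by at most $(\gamma_n\delta+o(1))(2\varepsilon)^{-n/2}$ cuts. Assign to a cube the cuts whose error is at most $\varepsilon$ somewhere on it. Such a cut is taken within distance $\sqrt{2\varepsilon}$ of the cube, so it is assigned to at most $2^n$ cubes. Both component errors lie in $[0,\varepsilon]$, and hence the local model has error at most $\varepsilon$.

*Good cubes.* Let $H=\nabla^2f(z_Q)$. On $Q$, the function $f$ is within $o(\varepsilon)$ of a quadratic $q$ with Hessian $H$.

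If $H\succ0$, take the tangent planes of $q$ at the centers given by Lemma 1 with $r^2=4\varepsilon$. Their maximum lies between $q-2\varepsilon$ and $q$. Let $u_{1,Q}$ be this maximum plus $\varepsilon$, and let $u_{2,Q}=0$. If $H\prec0$, exchange the roles of the components.

In the remaining case, the positive and negative spectral parts of $H$ are both singular. Write $q$ as the difference of the corresponding convex quadratics. By Lemma 1, each of them is approximated from below within $\varepsilon$ by $o(\rho^n\varepsilon^{-n/2})$ tangent planes.

In all three cases, the local error is at most $\varepsilon+o(\varepsilon)$, and

$$m_{1,Q}\le(\gamma_nv(H)+o(1))\rho^n(4\varepsilon)^{-n/2},\qquad m_{2,Q}\le(\gamma_nv(-H)+o(1))\rho^n(4\varepsilon)^{-n/2},$$

uniformly in $Q$.

By Lemma 5 and (7), for small $\varepsilon$ there is a $(1+\delta)\varepsilon$-model whose two sizes are at most $(\gamma_nV_\pm(f)+C_n\delta+o(1))(4\varepsilon)^{-n/2}$, where $C_n$ depends only on $n$. Replace $\varepsilon$ by $\varepsilon/(1+\delta)$ and let $\delta\to0$ sufficiently slowly. □

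**Remark 1.** *For the bound on $m_2$, Lemma 3 uses only that $D$ is covered by $m_2$ compact convex sets on which the model is convex. The bound therefore also holds when $h_1$ is an arbitrary convex function. In particular, models (2) with $o(\varepsilon^{-n/2})$ convex subproblems exist if and only if $\nabla^2f$ is negative definite only on a null subset of $D$.*

## 4. The Cutting-Plane Model of a Given Decomposition

The pieces in Theorem 1 need not be cuts of the given components. We now consider the usual model $\hat f_1-\hat f_2$ of a bundle of tuples $(y,\xi_1,\xi_2)$ with $\xi_i\in\partial f_i(y)$. Here $\hat f_i$ is the maximum of the corresponding cuts of $f_i$.

By Proposition 1, the cost of making each $\hat f_i$ accurate grows without bound when a large quadratic is added to both components. We show that the leading cost of making their difference accurate stays bounded. Put

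$$\bar v(H)=(n/8)^{n/2}\big(v(H)+v(-H)\big).$$

**Lemma 6.** *Fix $0<\sigma\le\Lambda$ and $\delta,R_0>0$. There are $R$ and $M_0$ with the following property. For every cube $Q$ of side $M\ge M_0$ and all $\sigma I\preceq A,B\preceq\Lambda I$, there is a set $X\subset Q$ such that:*

1. *$\#X\le(\bar v(A-B)+\delta)M^n$;*
2. *$\operatorname{dist}(x,X)\le R$ for all $x\in Q$;*
3. *$|\operatorname{dist}_A(x,X')^2-\operatorname{dist}_B(x,X')^2|\le2+\delta$ for all $x\in Q$, whenever $X'$ consists of $X$ and finitely many points at distance at most $R_0$ from $\mathbb R^n\setminus Q$.*

**Proof.** It suffices to treat a fixed pair $(A,B)$ with $\delta/2$ in place of $\delta$. Indeed, by property 2 and the continuity of $\bar v$, the same sets then serve a neighborhood of that pair, and the set of pairs is compact.

We first choose linear coordinates $u_1,\dots,u_n$. If $A-B$ is definite, choose them so that $A$ and $B$ are diagonal and $A-B=\pm I$, and put $k=n$. Otherwise, $A^{-1}-B^{-1}$ is not definite either, so some $w\ne0$ satisfies $\langle A^{-1}w,w\rangle=\langle B^{-1}w,w\rangle$. In this case, choose $u_1=\langle w,x\rangle$ and put $k=1$.

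Let $L$ be the lattice $(s\mathbb Z)^n$ in these coordinates. Take $s$ so small that its cells have Euclidean diameter at most $1/((1+\sqrt n)\sqrt\Lambda)$. We also fix an integer multiple $b$ of $s$. In the definite case, we arrange that $b=\sqrt{8/n}$. In the other case, $b$ will be large.

For $\tau\in[0,1]$, let $\Pi_\tau$ replace each of the first $k$ coordinates $t$ by $\tau t+(1-\tau)b\lfloor t/b\rfloor$. Then

$$Y_\tau=\Pi_\tau L=T_\tau^k\times(s\mathbb Z)^{n-k},\qquad T_\tau\supset b\mathbb Z.$$

We claim that

$$|\operatorname{dist}_A(x,Y_\tau)^2-\operatorname{dist}_B(x,Y_\tau)^2|\le2\quad\text{for all }x,\tau. \tag{11}$$

In the definite case, nearest points are found coordinatewise, and the left side equals $\sum_j\operatorname{dist}(u_j,T_\tau)^2\le nb^2/4=2$. In the other case, the $A$-distance and the $B$-distance from $x$ to any hyperplane $\{u_1=t\}$ coincide. By the Pythagorean theorem, replacing the hyperplanes by their lattice points increases either squared distance by at most one. This proves (11).

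The number of points of $Y_0$ per unit volume is $\bar v(A-B)$ in the definite case. In the other case, we choose $b$ so that this number is below $\delta/4$.

We now pass slowly from $Y_0$ inside $Q$ to $Y_1=L$ near its boundary. Let $d(y)=\operatorname{dist}(y,\mathbb R^n\setminus Q)$, and define

$$\tau(y)=\min\{1,\max\{0,2-d(y)/\sqrt M\}\},\qquad X=Q\cap\{\Pi_{\tau(y)}y:y\in L\}.$$

Points are moved by $O(1)$, and the boundary layer contains $O(M^{n-1/2})$ of them. This gives properties 1 and 2 for large $M$.

If $d(x)\le\sqrt M/2$, the choice of $s$ provides an unmoved point of $L\cap Q$ within $A$-distance and $B$-distance one of $x$. Property 3 follows.

If $d(x)>\sqrt M/2$, the additional points of $X'$ are too far away to be nearest points. Only images of lattice points $y$ with $\|y-x\|=O(1)$ matter, and for them $\|\Pi_{\tau(y)}y-\Pi_{\tau(x)}y\|=O(M^{-1/2})$. Property 3 now follows from (11) with $\tau=\tau(x)$. □

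**Theorem 2.** *Let $f=f_1-f_2$, where $f_1,f_2:\mathbb R^n\to\mathbb R$ are strongly convex and possibly nonsmooth. Let $m(\varepsilon)$ be the least size of a bundle for which $\hat f_1-\hat f_2$ is an $\varepsilon$-model of $f$. With $V=V_+(f)+V_-(f)$,*

$$2^{-n-1}\gamma_nV\le\liminf_{\varepsilon\to0}\varepsilon^{n/2}m(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^{n/2}m(\varepsilon)\le(n/8)^{n/2}V.$$

**Proof.** The lower bound follows from Theorem 1. For the upper bound, let $\sigma$ be a common modulus of strong convexity. Fix $\delta>0$, choose $\Omega$ and $K$ as in (10), and consider the grid cubes meeting $D$.

On the bad cubes, take the cuts given by Lemma 4 for both components. Discard those taken farther than $\sqrt{2\varepsilon/\sigma}$ from all bad cubes, since their errors there exceed $\varepsilon$. Complete each remaining cut to a tuple with any subgradient of the other component. On the bad cubes, both component errors lie in $[0,\varepsilon]$, and this remains true when more tuples are added.

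On each good cube $Q$, take the points of Lemma 6, scaled by $\sqrt\varepsilon$, with

$$A=\nabla^2f_1(z_Q),\qquad B=\nabla^2f_2(z_Q),\qquad R_0=\sqrt{2/\sigma}.$$

Use any subgradients at these points. Let $X'$ be the set of all bundle points. After scaling, it meets the condition in property 3 for each good cube.

For $x$ in a good cube $Q$, property 2 and (6) show that $f_i(x)-\hat f_i(x)=O(\varepsilon)$. By strong convexity, the best cut at $x$ is taken within $O(\sqrt\varepsilon)$ of $x$. The nearest points of $X'$ in the two quadratic metrics are also within this distance. Hence (6) gives

$$f_1(x)-\hat f_1(x)=\tfrac12\operatorname{dist}_A(x,X')^2+o(\varepsilon),\qquad f_2(x)-\hat f_2(x)=\tfrac12\operatorname{dist}_B(x,X')^2+o(\varepsilon).$$

By property 3, the model has error at most $(1+\delta)\varepsilon$ for small $\varepsilon$. By property 1 and (7), the bundle has at most $((n/8)^{n/2}V+C\delta+o(1))\varepsilon^{-n/2}$ tuples, where $C$ depends only on $n$ and $D$. Rescale $\varepsilon$ and let $\delta\to0$. □

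**Remark 2.** *Strong convexity can always be arranged by adding the same small quadratic to both components. The decomposition still affects how small $\varepsilon$ must be before the bound is approached.*

## 5. The Optimal Decomposition and the Sign Rule

The cancellation in Theorem 2 is unavailable when one component is kept exact, as in [15]. The relevant cost is then $N(f_i,\varepsilon)$. By Proposition 1, an asymptotically best decomposition is obtained if both inequalities in (5) are equalities.

We call positive semidefinite matrices $A,B$ *complementary* if $\ker A+\ker B=\mathbb R^n$. To measure the failure of this property, we use the truncated trace of their parallel sum [19]:

$$\Phi(A,B)=\min\Big\{1,\ \sum_{j=1}^n\min_u\big(\|u\|_A^2+\|e_j-u\|_B^2\big)\Big\},$$

where $e_1,\dots,e_n$ is the standard basis. This function vanishes exactly on complementary pairs. It is an infimum of monotone affine functions, so it is monotone, concave and upper semicontinuous.

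Our argument adapts two ideas from convex geometry: the upper semicontinuity of affine surface area [20], and the vanishing of the curvature of typical convex surfaces [21].

**Lemma 7.** *For $R>0$, the functional*

$$J_R(u_1,u_2)=\int_{B(0;R)}\Phi(\nabla^2u_1,\nabla^2u_2)$$

*is upper semicontinuous on pairs of finite convex functions under locally uniform convergence.*

**Proof.** Let $\theta_r$ be a standard nonnegative mollifier supported in $B(0;r)$, and put $J_{R,r}(u_1,u_2)=J_{R+r}(u_1*\theta_r,u_2*\theta_r)$. The Hessians of the mollified functions depend continuously on $u_i$. Thus $J_{R,r}$ is upper semicontinuous by the reverse Fatou lemma.

We have $\nabla^2(u_i*\theta_r)\succeq(\nabla^2u_i)*\theta_r$. Monotonicity and Jensen's inequality therefore give $J_{R,r}\ge J_R$. As $r\to0$, the Hessians of the mollified functions converge almost everywhere to $\nabla^2u_i$, so $\limsup_{r\to0}J_{R,r}\le J_R$. Hence $J_R=\inf_rJ_{R,r}$, which proves the lemma. □

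We assume the following about the given decomposition $f=g_1-g_2$.

**Assumption (C).** There is a set $U\subset\mathbb R^n$ of full measure on which $g_1$ and $g_2$ are twice differentiable, and the restrictions of their Hessians to $U$ are continuous.

**Remark 3.** *Assumption (C) holds if the components are $C^2$ on an open set of full measure, for instance if they are semialgebraic. It also holds if they are piecewise $C^2$, that is, continuous selections of finitely many $C^2$ functions. Indeed, almost everywhere on the set where $g_i$ equals a given selection function, their Hessians agree. Moreover, a selection function that is inactive at a point is inactive nearby. Finite sums of finite maxima of convex $C^2$ functions are therefore covered.*

**Theorem 3.** *Let $f=g_1-g_2$ satisfy Assumption (C), and let $\eta>0$. There is $\varphi\in C^1(\mathbb R^n)$ with $\|\nabla\varphi\|\le\eta$ such that the functions $f_i=g_i+\varphi$ are convex and have complementary Hessians almost everywhere.*

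*The two decompositions have the same critical points. For every convex body $D$,*

$$\lim_{\varepsilon\to0}(2\varepsilon)^{n/2}N(f_1,\varepsilon)=\gamma_nV_+(f),\qquad\lim_{\varepsilon\to0}(2\varepsilon)^{n/2}N(f_2,\varepsilon)=\gamma_nV_-(f),$$

*and no decomposition has a smaller value of either limit.*

**Proof.** Consider the Banach space of $C^1$ functions with finite norm $|\varphi(0)|+\sup\|\nabla\varphi\|$. Let $\mathcal S$ consist of its $C^2$ elements with $\nabla^2(g_i+\varphi)\succ0$ on $U$ for $i=1,2$. It contains $\varphi_0(x)=\frac\eta2\sqrt{1+\|x\|^2}$.

For $\varphi\in\mathcal S$, the distributional Hessian of $g_i+\varphi$ is positive semidefinite, so this function is convex. Convexity persists on the closure $\overline{\mathcal S}$. Write $J_R(\varphi)=J_R(g_1+\varphi,g_2+\varphi)$. By Lemma 7, the sets $\{J_R<t\}$, $t>0$, are open in $\overline{\mathcal S}$. We show that they are dense.

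Fix $\varphi\in\mathcal S$ and $\delta\in(0,1)$, and let $A_i=\nabla^2(g_i+\varphi)$. For $x\in U$, diagonalize $A_1(x)$ and $A_2(x)$ simultaneously by a congruence. Subtracting the entrywise minimum of the diagonal forms leaves a complementary pair. Subtracting a slightly smaller multiple, we obtain $S_x\succ0$ such that

$$A_i(y)-S_x\succ0\quad(i=1,2),\qquad\Phi(A_1(y)-S_x,A_2(y)-S_x)<\delta \tag{12}$$

at $y=x$. By Assumption (C) and upper semicontinuity, (12) holds for all $y\in U$ near $x$.

Consider the ellipsoids $\{y:\|y-x\|_{S_x}\le r\}\subset B(0;R)$, $x\in U$, that are so small that (12) holds at all their points in $U$, $r^2\le\delta$, and $r\|S_x\|^{1/2}\le\delta$. Their shape is fixed at each center. By the Vitali covering theorem [22], finitely many disjoint ones cover $B(0;R)$ up to measure $\delta$.

Choose a convex function $w\in C^2(\mathbb R)$ with $w=0$ on $(-\infty,0]$ and $w'=1$ on $[\delta,\infty)$. For each selected ellipsoid, add to $\varphi$ the function

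$$y\mapsto\frac{r^2}2\,w\Big(1-\frac{\|y-x\|_{S_x}^2}{r^2}\Big).$$

It is supported in the ellipsoid, and its value and gradient are bounded by $\delta$. With $d=y-x$, its Hessian is

$$-w'S_x+\frac2{r^2}w''\,(S_xd)(S_xd)^T\succeq-S_x,$$

with equality when $\|d\|^2_{S_x}\le(1-\delta)r^2$. By (12), the new function $\tilde\varphi$ belongs to $\mathcal S$. It is within $2\delta$ of $\varphi$, and

$$J_R(\tilde\varphi)\le\delta+\big(\delta+1-(1-\delta)^{n/2}\big)|B(0;R)|.$$

Letting $\delta\to0$ proves density.

By Baire's theorem, some $\varphi\in\overline{\mathcal S}$ within $\eta/2$ of $\varphi_0$ has $J_R(\varphi)=0$ for all positive integers $R$. This gives the first assertion.

Since $\partial f_i(x)=\partial g_i(x)+\nabla\varphi(x)$, the criticality condition $\partial f_1(x)\cap\partial f_2(x)\ne\emptyset$ is unchanged. Finally, if one of two complementary matrices is nonsingular, then the other is zero. Hence $v(\nabla^2f_1)=v(\nabla^2f)$ and $v(\nabla^2f_2)=v(-\nabla^2f)$ almost everywhere. Proposition 1 and (5) complete the proof. □

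**Remark 4.** *The clustering objective $\sum_a\min_j\|x_j-a\|^2$ has a positive semidefinite Hessian almost everywhere, so $V_-(f)=0$. Its usual second component is $\sum_a\max_j\sum_{l\ne j}\|x_l-a\|^2$. This component has a positive definite Hessian at almost every point where at least two clusters are nonempty. On a convex body consisting of such points, it needs order $\varepsilon^{-n/2}$ cuts, whereas the second component of Theorem 3 needs $o(\varepsilon^{-n/2})$.*

We next examine the sign rule itself. Let both components be twice differentiable at the current point $z$. Consider the idealized bundle of all points $y\in B(z;Rr)$, each with one subgradient of each component, and use suprema of cuts as models. The linearization error of $y$ at $z$ is

$$\alpha_y=\alpha_{f_1}(z,y)-\alpha_{f_2}(z,y).$$

The rule of [1] assigns $y$ to $f_1$ if $\alpha_y\le0$ and to $f_2$ if $\alpha_y\ge0$. The *reversed rule* exchanges these inequalities. Under either rule, $z$ is assigned to both components.

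**Proposition 2.** *Let $f_1$ and $f_2$ be twice differentiable at $z$, and let $r\to0$.*

1. *If their Hessians at $z$ are complementary, then for a suitable fixed $R$ the reversed rule approximates each component within $o(r^2)$ on $B(z;r)$.*
2. *If $\nabla^2f(z)$ is definite, then for any fixed $R$ the rule of [1] gives a DC model whose uniform error on $B(z;r)$ is at least $cr^2$ for some $c>0$.*

**Proof.** Let $A=\nabla^2f_1(z)$ and $B=\nabla^2f_2(z)$. In the first case, there is $R$ such that every $x\in B(z;r)$ can be written as $x=z+u+w$ with $u\in\ker B$, $w\in\ker A$, and $\|u\|,\|w\|<Rr$. Put $y=z+u$. By (4),

$$\alpha_{f_1}(x,y)=o(r^2),\qquad\alpha_y=\tfrac12\|u\|_A^2+o(r^2).$$

If $\alpha_y\ge0$, the cut at $y$ is available for $f_1$. Otherwise $\|x-z\|_A^2=\|u\|_A^2=o(r^2)$, and the cut at $z$ suffices. The argument for $f_2$ is symmetric.

In the second case, suppose that $H=\nabla^2f(z)\succ0$. Then $\alpha_y>0$ for all $y\ne z$ near $z$, so $f_1$ receives only the cut at $z$. The model lies below the linearization of $f$ at $z$, and its error at $x$ is at least $\frac12\|x-z\|_H^2-o(r^2)$. The case $H\prec0$ is symmetric. □

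**Remark 5.** *Proposition 2 does not conflict with the convergence analysis in [1]. That method enriches the model of $f_1$ temporarily after a null step, which supplies cuts that its sign rule withholds where $\nabla^2f\succ0$.*

## 6. A Function without a Good Decomposition

Theorems 1 and 2 require no smoothness. We show that Theorem 3 is false without Assumption (C), even if arbitrary changes of the decomposition are allowed.

**Theorem 4.** *Let $n\ge2$ and $D=[0,1]^n$, and let $\psi(\varepsilon)\to\infty$ as $\varepsilon\to0$. There is a DC function $f$ on $\mathbb R^n$ such that:*

1. *for all small $\varepsilon$, it has an $\varepsilon$-model with $m_1,m_2\le\psi(\varepsilon)$;*
2. *every decomposition $f=f_1-f_2$ satisfies $N(f_i,\varepsilon)\ge c_n\varepsilon^{-n/2}$ for $i=1,2$ and all $\varepsilon>0$, where $c_n>0$ depends only on $n$.*

**Proof.** We place very low pyramids along many lines.

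*Construction.* Let $(p_k)$ be a sequence of unit vectors in which each member of a countable dense set of directions occurs infinitely often. At stage $k$, let $F_{k-1}$ be the union of the finitely many closed balls already chosen, with $F_0=\emptyset$.

Take a grid of boxes with length $3s_k$ along $p_k$ and side $d_k$ in the orthogonal directions, where $3s_k\le d_k\le1/k$. Keep the boxes contained in $\operatorname{int}D\setminus F_{k-1}$, and put a closed ball of radius $s_k$ at the center of each.

Choose $d_k$ so small that the retained boxes cover $D\setminus F_{k-1}$ up to measure $1/k$, whatever the value of $s_k$. The new balls have total volume $O((s_k/d_k)^{n-1})$. Since $n\ge2$, we can then choose $s_k$ so that this volume is at most $2^{-k-2}$. All the balls are disjoint, and $E=D\setminus\bigcup_kF_k$ has measure at least $3/4$.

Let $\chi$ be smooth and supported in $B(0;1)$, with $0\le\chi\le1$ and $\chi=1$ on $B(0;1/2)$. For $0\le t\le1/(2\sqrt n)$, put

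$$\omega_t(x)=\chi(x)\max\{t,\|x\|_\infty\}.$$

This is the maximum of the smooth functions $t\chi$ and $\pm x_j\chi$. Hence $\omega_t+\frac\Lambda2\|x\|^2$ is convex for some $\Lambda$ independent of $t$. For a sequence $t_k\downarrow0$ in this range, define

$$g_1=\frac\Lambda2\|x\|^2+\sum_{k,c}s_k^2\,\omega_{t_k}\Big(\frac{x-c}{s_k}\Big),\qquad g_2=\frac\Lambda2\|x\|^2+\sum_{k,c}s_k^2\,\omega_0\Big(\frac{x-c}{s_k}\Big),$$

where $c$ runs over the centers of stage $k$. The supports are disjoint, so the partial sums, including the quadratic term, are locally convex and hence convex. The series converge uniformly. Thus

$$f=g_1-g_2=\sum_{k,c}s_k\big(\max\{s_kt_k,\|x-c\|_\infty\}-\|x-c\|_\infty\big)$$

is a DC function.

*Small models.* If the first $k$ stages contain $b_k$ balls, their sum is a model with at most $M_k=(2n+1)^{b_k}$ pieces in each component. Its error is at most $t_{k+1}$. The number $M_k$ does not depend on the sequence $(t_k)$. Choose $t_k$ so small that $\psi(\varepsilon)\ge M_k$ for all $\varepsilon<t_k$. Using this model for $t_{k+1}\le\varepsilon<t_k$ proves the first assertion.

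*Curvature of the components.* Let $f=f_1-f_2$ be any decomposition. Restrict $f$ to the line in direction $p_k$ through a center of stage $k$. Inside the corresponding ball, the positive and negative parts of its second derivative each have mass $2s_k\|p_k\|_\infty\ge2s_k/\sqrt n$. The second derivatives of both $f_1$ and $f_2$ along this line therefore have at least this mass in the ball.

Fix a direction $p$ of the dense set and a smooth function $\zeta\ge0$ with compact support. Let $k\to\infty$ with $p_k=p$, and let $\ell$ run over the lines in direction $p$ through the centers of the grid. Riemann sums and integration by parts on each line give

$$\int f_i\,\partial_p^2\zeta=\lim_k d_k^{n-1}\sum_\ell\int_\ell f_i\,\partial_p^2\zeta\ \ge\ \liminf_k\frac{2s_kd_k^{n-1}}{\sqrt n}\sum_c\inf_{B(c;s_k)}\zeta\ \ge\ \frac2{3\sqrt n}\int_E\zeta.$$

The last step uses that each box has volume $3s_kd_k^{n-1}$ and that the retained boxes cover $E$ up to measure $1/k$. Taking absolutely continuous parts and using the density of the directions, we obtain

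$$\nabla^2f_i\succeq\frac2{3\sqrt n}I\quad\text{almost everywhere on }E. \tag{13}$$

*Counting the cuts.* Suppose that $m$ distinct cuts approximate $f_i$ within $\varepsilon$ on $D$. Shrink each full-dimensional cell $C$ about the center of its John ellipsoid by the factor $\lambda=(3/4)^{1/n}$, and call the result $C'$. These sets have total measure $3/4$, so their union meets $E$ in measure at least $1/2$. By (13),

$$\sum_CV_+(f_i,C')\ge\frac12\Big(\frac2{3\sqrt n}\Big)^{n/2}. \tag{14}$$

Each term is invariant under affine changes of variables. By John's theorem, we may assume that $C$ contains the unit ball and lies in the concentric ball of radius $n$. The difference between $f_i$ and the cut of $C$ takes values in $[0,\varepsilon]$ on $C$. Its subgradients on $C'$ thus have norm at most $\varepsilon/(1-\lambda)$. By the Cauchy–Schwarz inequality,

$$V_+(f_i,C')\le\big(|C'|\,|\partial f_i(C')|\big)^{1/2}\le|B(0;1)|\Big(\frac{n\varepsilon}{1-\lambda}\Big)^{n/2}.$$

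Together with (14), this gives $m\ge c_n\varepsilon^{-n/2}$. □

**Remark 6.** *The lower bound also covers decompositions chosen separately for each $\varepsilon$. If $\psi(\varepsilon)=o(\varepsilon^{-n/2})$, then $V_\pm(f)=0$ by Theorem 1. By Theorem 2, for any strongly convex decomposition, $o(\varepsilon^{-n/2})$ bundle points then suffice when both components are linearized. For this function, keeping one component exact costs asymptotically more cuts than approximating both, whichever decomposition is used with the exact component.*

## 7. Conclusions

We have determined the coefficients of $\varepsilon^{-n/2}$ in the smallest piecewise affine DC model of an arbitrary DC function. At this order, the first component needs pieces only where the local linearization errors are positive, and the second only where they are negative. This gives a mathematical basis for the proposal of [1] to distribute cuts by sign, and it identifies the assignment that preserves second-order accuracy.

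The role of the decomposition depends on how the model is built. When strongly convex components are both linearized at suitable points, their errors cancel, and the decomposition affects the leading coefficient by at most a factor depending on the dimension. When each component must be accurate separately, the intrinsic coefficients are attained by a single decomposition in the piecewise smooth case, but by no decomposition for some nonsmooth functions.

The constructions use second-order information and are not presented as practical algorithms. It remains open whether an adaptive rule based only on function values and subgradients can maintain bundles of the sizes found here at a comparable oracle cost.
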